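# Factored Hierarchical Self-Attention: Generalizing KL-Optimality to Rank-One Blocks, with a Sharp Computational Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical self-attention (HSA) is the closest matrix to Softmax attention, in total KL-divergence, among the stochastic matrices that are *constant* on the blocks of a hierarchy. We extend this theorem to matrices whose blocks have *rank one*, and we determine how far such an extension can go. The answer is governed by the largest query–key interaction $\Delta$ inside a block. For $\Delta<4$, an alternating algorithm whose rounds take time linear in the number of parameters converges to the unique global optimum. Its excess divergence per row after $t$ rounds is at most $2(\Delta/4)^{2t}$, whatever the sequence length, dimension or depth. The HSA theorem is recovered as a case with $\Delta=0$. For $\Delta\ge4$, the same algorithm has excess $O(\min\{(\Delta-4)^2,\Delta\}+\Delta/t)$. For every $\Delta>4$ we prove that the first term is optimal among polynomial-time algorithms, up to an absolute constant, unless P = NP. Finally, for each block rank $r\ge2$, the problem is NP-hard to approximate for every $\Delta>0$.

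## 1 Introduction

Softmax attention [1] compares every query with every key. Many inputs come with a hierarchy, and it is natural to use that hierarchy to avoid the quadratic cost. Amizadeh, Abdali, Li and Koishida [2] put this idea on a variational footing. They tie all attention weights between two sibling subtrees to one value. Their main theorem says that a tree recurrence, HSA, produces the tied matrix closest to Softmax attention.

One value per block is a severe restriction, since it cannot favor an important key over the others in its subtree. Classical hierarchical matrices [3] have low-rank blocks instead. That class is not convex, however, and row normalization couples its blocks. To our knowledge, efficient algorithms with a global optimality guarantee for this objective were known only for constant blocks [2, 4, 5]. Rank-one blocks have been fitted by alternating updates in MonarchAttention [6], where convergence is demonstrated empirically. Our contributions are as follows:

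- We introduce *layouts*, which cover constant blocks, rank-one blocks and the resolutions between them. We then derive *factored hierarchical self-attention (FHSA)*, which alternates the tree recurrence with an update of the key factors.
- We prove that FHSA converges to the *global* optimum below an explicit threshold. This contains the theorem of [2], and it also gives a global guarantee for the algorithm of [6].
- With no assumption on the input, we bound the excess of FHSA over the optimum and show that FHSA is never farther from Softmax attention than HSA.
- We prove that, unless P = NP, the threshold cannot be raised, the order of the excess above it cannot be lowered, and the rank cannot be increased.

Related work is discussed in Appendix A.

## 2 Representing Hierarchical Attention Matrices

A *hierarchy* is a rooted tree with leaves $1,\dots,N$. It has $M$ non-leaf nodes, each with between $2$ and $b$ children, and depth $D$. We identify a node $A$ with its set of leaves and write $chd(A)$ for its children. Leaf $i$ carries a query, a key and a value $q_i,k_i,v_i\in\mathbb R^d$. Logarithms are natural.

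**Definition 2.1 (Layout).** A layout is a collection of disjoint *blocks* $\beta=A_\beta\times B_\beta\subseteq[N]^2$, with a partition of each $A_\beta$ into *query groups* and of each $B_\beta$ into *key groups*. Every group is a node, and every leaf is a query group of at least one block. A *cell* is the product of a query group and a key group of the same block. The *size* $S$ is the number of groups, summed over the blocks.

For $(i,j)\in\beta$ the score is $s_{ij}=q_i^Tk_j/\sqrt d+\pi_\beta$, where $\pi_\beta$ is a given positional term. The flat attention matrix is $\theta^f_{ij}=e^{s_{ij}}/Z_i$ on the blocks and zero elsewhere, where $Z_i$ normalizes row $i$.

**Definition 2.2 (Rank-$r$ attention).** $\mathcal H_r$ is the set of row-stochastic matrices that vanish outside the blocks, are constant on every cell, and have rank at most $r$ on every block. We write

$$\mathcal L(\Theta)=\sum_{i=1}^N D_{KL}(\theta_{i,\cdot}\|\theta^f_{i,\cdot}),\qquad \mathrm{OPT}_r=\min_{\Theta\in\mathcal H_r}\mathcal L(\Theta).$$

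In a *sibling layout*, the blocks are the ordered pairs of distinct siblings. Three resolutions are of interest.

- The **coarse** layout has one group on each side of a block. Here $\mathcal H_1$ is the block-constrained class of [2], and $S=O(Mb^2)$. Under LayerNorm, the scores $-\psi_{i\to j}$ of [2] have the form above.
- With at most $g$ groups per side, $\mathcal H_1$ contains that class and $S=O(gMb^2)$.
- The **fine** layout has singleton groups. Here $\mathcal H_r$ consists of all stochastic hierarchical matrices with zero diagonal and block rank at most $r$, and $S\le2NbD$.

Let $\bar s_{ij}$ be the average score over the cell containing $(i,j)$. The *interaction* of the input is

$$\Delta=\max_\beta\ \max_{i,i'\in A_\beta,\ j,j'\in B_\beta}\ |\bar s_{ij}-\bar s_{ij'}-\bar s_{i'j}+\bar s_{i'j'}|. \tag{1}$$

In the coarse layout, $\Delta=0$ for every input. In the fine layout, the expression in (1) is $|(q_i-q_{i'})^T(k_j-k_{j'})|/\sqrt d$. It depends on the spread inside subtrees but not on their centers or positions, so a small $\Delta$ is compatible with very large scores.

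## 3 Factored Hierarchical Self-Attention

A non-negative rank-one block is described by two factors: the mass that each query sends into the block, and one distribution over the keys of the block. We first optimize the masses alone and then optimize both factors together.

### 3.1 Hierarchical Self-Attention Revisited

A *mass assignment* $u$ has an entry $u_{\beta,G}\ge0$ for each block $\beta$ and each query group $G$ of $\beta$, and satisfies $\sum_{(\beta,G):\,i\in G}u_{\beta,G}=1$ for every $i$. For $i\in G$ we also write $u_{\beta,i}=u_{\beta,G}$. Given real numbers $c_{\beta,G}$, with the same convention, let

$$F_c(u)=\sum_\beta\sum_{i\in A_\beta}u_{\beta,i}(\log u_{\beta,i}-c_{\beta,i}),\qquad D_{KL}(u\|u')=\sum_\beta\sum_{i\in A_\beta}u_{\beta,i}\log\frac{u_{\beta,i}}{u'_{\beta,i}}.$$

Set $\alpha(A)=0$ at the leaves and compute, bottom-up,

$$T(A)=\alpha(A)+\sum_{\beta:\ A\text{ is a query group of }\beta}e^{c_{\beta,A}},\qquad \alpha(A)=\prod_{C\in chd(A)}T(C)^{|C|/|A|}. \tag{2}$$

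Then set $\rho=1$ at the root and compute, top-down,

$$\hat u_{\beta,A}=\rho(A)\frac{e^{c_{\beta,A}}}{T(A)},\qquad \rho(C)=\rho(A)\frac{\alpha(A)}{T(A)}\quad\text{for }C\in chd(A). \tag{3}$$

In the coarse layout, take $e^{c_{A\times B,A}}=|B|e^{-\psi_{A\to B}}$, where $-\psi_{A\to B}$ is the average score of the block. Then $-\log\alpha$ is the energy $\phi$ of [2], and (2)–(3) is HSA. We need the following exact form of its optimality.

**Proposition 3.1 (The mass update).** *The vector $\hat u$ is a strictly positive mass assignment, and every mass assignment $u$ satisfies $F_c(u)=F_c(\hat u)+D_{KL}(u\|\hat u)$.*

*Proof.* See Appendix C.1. ∎

### 3.2 Generalizing Attention to Rank-One Blocks

For a distribution $x$ on $A_\beta$, let $y_\beta(x)$ be the distribution on $B_\beta$ with

$$y_\beta(x)_j\propto\exp\Big(\sum_{i\in A_\beta}x_i\bar s_{ij}\Big).$$

FHSA starts from the uniform distribution $x^0_\beta$ on each $A_\beta$. Round $t\ge1$ has three steps.

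1. Set $y^t_\beta=y_\beta(x^{t-1}_\beta)$.
2. Compute $u^t$ by (2)–(3), with $c_{\beta,i}=\sum_jy^t_{\beta,j}(\bar s_{ij}-\log y^t_{\beta,j})$.
3. Normalize $(u^t_{\beta,i})_{i\in A_\beta}$ to a distribution $x^t_\beta$.

The attention matrix $\Theta_t$ has entries $u^t_{\beta,i}\,y^t_{\beta,j}$ for $(i,j)\in\beta$.

The rate of convergence is controlled by a spectral refinement of $\Delta$. Let $\kappa\ge0$ be the smallest number such that

$$\operatorname{Var}_{j\sim y_\beta(x)}\Big(\sum_ih_i\bar s_{ij}\Big)\le\kappa^2\sum_i\frac{h_i^2}{x_i} \tag{4}$$

for all blocks $\beta$, all positive distributions $x$ on $A_\beta$, and all $h$ with $\sum_ih_i=0$. We always have $\kappa\le\Delta/4$ (Lemma C.1). Finally, put

$$\delta=\min\{\Delta^2/8,\ \Delta\},\qquad \omega(\Delta)=\min\{(\Delta-4)_+^2,\ \Delta\}.$$

**Theorem 3.2 (The optimality of FHSA).** *For every layout, every input and every $t\ge1$, we have $\Theta_t\in\mathcal H_1$, and the output $\Theta_tV$ can be computed in $O(tSd)$ operations. The excess per row, $\mathrm{gap}_t=(\mathcal L(\Theta_t)-\mathrm{OPT}_1)/N$, is non-increasing in $t$, and the following hold.*

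*(a) Always, $\mathrm{gap}_t\le2\omega(\Delta)+\delta/t$.*

*(b) If $\kappa\le1$, and in particular if $\Delta\le4$, then $\mathrm{gap}_t\le\delta\min\{\kappa^{2t-2},1/t\}$, with $0^0=1$. If $\kappa<1$, then $\mathcal L$ has a unique minimizer $\Theta^*$ on $\mathcal H_1$, and*

$$\frac1N\sum_{i,j}|(\Theta_t-\Theta^*)_{ij}|\le\sqrt{8\delta}\,\kappa^{t-1}.$$

*(c) We have $\mathcal L(\Theta_1)\le\mathcal L(\Theta)$ for every $\Theta\in\mathcal H_1$ that is constant on each block. If all groups are singletons, then also $\mathcal L(\Theta_1)\le N\delta$.*

*Proof.* See Appendices B and C.2. ∎

In the coarse layout, $\delta=\kappa=0$ and $\Theta_1$ is the HSA matrix. Part (b) then gives the optimality theorem of [2], with no extra hypothesis and the same cost. The constant-block partitions of [5] are covered in the same way.

For finer layouts, the minimum is over a larger, non-convex class. A round costs $O(Mb^2d)$ with a bounded number of groups per side, and $O(Nbd\log_bN)$ in the fine layout of a balanced $b$-ary tree. Parts (a) and (b) hold for any initial distributions $x^0_\beta$. They therefore apply to MonarchAttention [6], which is this iteration on the blocks of a Monarch matrix with singleton groups.

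The condition $\kappa\le1$ can be much weaker than $\Delta\le4$. If the queries are normalized by LayerNorm, then $\|\sum_ih_iq_i\|^2\le d\|h\|_1^2\le d\sum_ih_i^2/x_i$. In the fine layout, $\kappa^2$ is therefore at most the largest eigenvalue of the key covariance under the distributions $y_\beta(x)$. For example, suppose the keys of a block form a cube $\mu+\sigma\{\pm1\}^d$. These distributions are then products, so the block satisfies (4) with $\kappa=\sigma$, although its interaction can be $4\sigma\sqrt d$.

The gain over HSA can be as large as the scores themselves.

**Proposition 3.3 (Separation from HSA).** *For even $d$ and every complete binary hierarchy with $N\ge4$, there are LayerNorm-normalized queries and keys for which HSA has $\mathcal L\ge N(\sqrt d-\log3)$, while $\Theta_1=\Theta^f$ in the fine layout.*

*Proof.* See Appendix C.3. ∎

## 4 The Limits of Hierarchical Approximation

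The threshold and the rank in Theorem 3.2 are properties of the optimization problem, whichever algorithm is used.

**Theorem 4.1 (The hardness of going further).** *Fix an integer $r\ge1$ and $\Delta_0>0$, with $\Delta_0>4$ if $r=1$. There is $\varepsilon>0$ such that approximating $\mathrm{OPT}_r$ within $\varepsilon N$ is NP-hard for the fine sibling layout on inputs with $\Delta\le\Delta_0$. For $r=1$ one can take $\varepsilon=c\,\omega(\Delta_0)$, where $c>0$ is an absolute constant.*

*This holds for LayerNorm-normalized queries and keys of dimension $d=O(\log^4N)$, with no positional terms. The hierarchy can be required either to have depth two or to be binary.*

*Proof.* See Appendix C.4. ∎

Since $\mathcal L$ can be evaluated in polynomial time, finding a matrix within $\varepsilon N$ of the optimum is NP-hard as well. Since $\kappa\le\Delta/4$, the threshold $\kappa=1$ is also sharp. Assuming P ≠ NP, the two theorems give the following classification.

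| Block rank | Bound on the interaction | Excess per row attainable in polynomial time |
|---|---|---|
| $1$ | $\Delta_0<4$ | any $\varepsilon$, in $O(\log(1/\varepsilon))$ rounds |
| $1$ | $\Delta_0=4$ | any $\varepsilon$, in $O(1/\varepsilon)$ rounds |
| $1$ | $\Delta_0>4$ | $\Theta(\min\{(\Delta_0-4)^2,\Delta_0\})$, attained by FHSA |
| $r\ge2$ | any $\Delta_0>0$ | bounded away from zero |

## 5 Conclusions

The optimality of HSA extends from constant blocks to rank-one blocks, with a number of rounds that depends only on the interaction and the desired accuracy. Arbitrarily accurate optimization becomes NP-hard exactly when the bound on the interaction exceeds $4$, and beyond that point FHSA still has the best possible order of excess. Natural next steps are to measure $\kappa$ in trained models and to choose hierarchies that keep it small.

## Appendix A: Related Work

**Constant blocks.** Linear-time KL-optimization of tied blocks on a tree goes back to Thiesson and Kim [4]. It was applied to transition matrices in [5] and to attention in [2]. The recurrence (2)–(3) belongs to this line of work. Other hierarchical attention mechanisms include [7, 8].

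**Rank-one blocks.** Alternating between the two factors of rank-one blocks in the variational form of Softmax is due to Yaras et al. [6]. FHSA combines their update with the tree recurrence. Key summaries tilted toward a representative query also appear in [9, 10]. Our contribution is the global analysis and the matching hardness results.

**Alternating minimization.** Our telescoping argument follows the method of Csiszár and Tusnády [11]. Contraction of mean-field coordinate ascent under weak interaction is proved in [12, 13], and its bifurcation for two Ising spins is studied in [14]. Those results concern a single product distribution. Here many products with variable masses are coupled through the row constraints, and Theorem 3.2(a) also covers the non-contractive regime. The quantity $\Delta$ is the largest projective diameter [15] of a block of $(e^{\bar s_{ij}})$.

## Appendix B: Efficient Calculation of FHSA

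We count real arithmetic operations, including $\exp$ and $\log$. One bottom-up pass computes the mean query, key and value $\bar q_A,\bar k_A,\bar v_A$ of every node in $O(Nd)$ operations. Note that $N\le S$.

On a cell $G\times G'$ of $\beta$ we have $\bar s_{ij}=\bar q_G^T\bar k_{G'}/\sqrt d+\pi_\beta$. All factors are constant on groups, so we store one number per group.

Step 1 needs one weighted mean query per block and one inner product per key group. Step 2 needs one weighted mean key and one entropy per block, one inner product per query group, and the two passes (2)–(3). Step 3 is a normalization. A round therefore costs $O(Sd)$.

To form $\Theta_tV$, compute $\sum_jy^t_{\beta,j}v_j$ for each block from the group means. Add $u^t_{\beta,G}$ times this vector to each query group $G$, and accumulate along the root-to-leaf paths. This also costs $O(Sd)$.

## Appendix C: Proofs

### C.1 Proposition 3.1: The Mass Update

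Every leaf is a query group, so $T>0$ at the leaves. By induction, $T$ and $\rho$ are positive everywhere, and so is $\hat u$.

The masses placed at a node $A$ sum to $\rho(A)(1-\alpha(A)/T(A))$. This equals $\rho(A)-\rho(C)$ for any child $C$, and it equals $\rho(A)$ at a leaf. The sum along every root-to-leaf path telescopes to $1$, so $\hat u$ is a mass assignment.

Put $\tau(A)=\log(T(A)/\rho(A))$, so that $\log\hat u_{\beta,A}=c_{\beta,A}-\tau(A)$. For a non-leaf $A$, equations (2) and (3) give

$$\sum_{C\in chd(A)}\frac{|C|}{|A|}\tau(C)=\log\alpha(A)-\log\frac{\rho(A)\alpha(A)}{T(A)}=\tau(A).$$

Hence $|A|\tau(A)=\sum_{i\in A}\tau(i)$. For every mass assignment $u$, the row constraints now give

$$F_c(u)=D_{KL}(u\|\hat u)-\sum_{\beta,G}u_{\beta,G}\sum_{i\in G}\tau(i)=D_{KL}(u\|\hat u)-\sum_i\tau(i).$$

Taking $u=\hat u$ shows that $-\sum_i\tau(i)=F_c(\hat u)$. ∎

### C.2 Theorem 3.2: The Optimality of FHSA

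We use the fourth-order Pinsker inequality (see [16]): any two distributions satisfy

$$D_{KL}(x\|x')\ge\tfrac12\|x-x'\|_1^2+\tfrac1{36}\|x-x'\|_1^4. \tag{5}$$

**Lemma C.1 (The stability of the key factor).** *We have $\kappa\le\Delta/4$. Let $x,x'$ be distributions on $A_\beta$, and put $Y=D_{KL}(y_\beta(x')\|y_\beta(x))$. Then $Y\le\delta$. If $x'$ is positive, then also*

$$Y\le\kappa^2D_{KL}(x\|x')\qquad\text{and}\qquad Y\le D_{KL}(x\|x')+2\omega(\Delta).$$

*Proof.* Let $\sum_ih_i=0$ and $f_j=\sum_ih_i\bar s_{ij}$. For fixed $j,j'$, the numbers $\bar s_{ij}-\bar s_{ij'}$ lie in an interval of length $\Delta$. Hence $|f_j-f_{j'}|\le\Delta\|h\|_1/2$, and the variance of $f$ under any distribution is at most $\Delta^2\|h\|_1^2/16$. Cauchy–Schwarz gives $\|h\|_1^2\le\sum_ih_i^2/x_i$, so $\kappa\le\Delta/4$.

Now take $h=x-x'$ and $x^{(a)}=x'+ah$. Let $\Lambda(a)=\log\mathbb E_{j\sim y_\beta(x')}e^{af_j}$. By Taylor's formula,

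$$Y=\Lambda(1)-\Lambda'(0)=\int_0^1(1-a)\operatorname{Var}_{y_\beta(x^{(a)})}(f)\,da. \tag{6}$$

The middle expression is at most $\max f-\min f$. Therefore

$$Y\le\min\{\Delta\|h\|_1/2,\ \Delta^2\|h\|_1^2/32\}\le\delta. \tag{7}$$

For positive $x'$, Taylor's formula also gives

$$D_{KL}(x\|x')=\int_0^1(1-a)\sum_i\frac{h_i^2}{x^{(a)}_i}\,da.$$

Together with (4) and (6), this proves $Y\le\kappa^2D_{KL}(x\|x')$. It also proves the last claim when $\Delta\le4$.

For $\Delta>4$, put $\eta=\Delta^2/16-1$. By (5) and (7),

$$Y-D_{KL}(x\|x')\le\frac\eta2\|h\|_1^2-\frac1{36}\|h\|_1^4\le\frac94\eta^2=\frac{9(\Delta+4)^2}{1024}(\Delta-4)^2.$$

This is at most $2(\Delta-4)^2$ when $\Delta\le8$. Moreover $Y\le\Delta$ always, and $\omega(\Delta)=\Delta$ for $\Delta\ge8$. The last claim follows. ∎

*Proof of Theorem 3.2.* **The two identities.** The matrices of $\mathcal H_1$ are exactly those with entries $u_{\beta,i}y_{\beta,j}$, where $u$ is a mass assignment and each $y_\beta$ is a distribution that is constant on key groups. Indeed, for a nonzero block we take its row sums and its normalized column sums, and for a zero block the choice of $y_\beta$ is free. In particular, $\Theta_t\in\mathcal H_1$.

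These matrices are constant on cells, so we may replace $s$ by $\bar s$ in the linear term of the divergence:

$$\mathcal L(u,y)=\sum_i\log Z_i+\sum_\beta\sum_{i\in A_\beta}u_{\beta,i}\Big[\log u_{\beta,i}+\sum_jy_{\beta,j}(\log y_{\beta,j}-\bar s_{ij})\Big].$$

By Proposition 3.1, every mass assignment $u$ satisfies

$$\mathcal L(u,y^t)=\mathcal L(\Theta_t)+D_{KL}(u\|u^t). \tag{8}$$

Next fix $u$, and put $m_\beta=\sum_iu_{\beta,i}$ and $x_\beta=u_\beta/m_\beta$. Blocks with $m_\beta=0$ contribute nothing and are omitted. The definition of $y_\beta(\cdot)$ gives

$$\mathcal L(u,y)=C(u)+\sum_\beta m_\beta D_{KL}(y_\beta\|y_\beta(x_\beta)), \tag{9}$$

where $C(u)$ does not depend on $y$. By (9) and then (8),

$$\mathcal L(u^t,y^t)\ge\mathcal L(u^t,y^{t+1})\ge\mathcal L(u^{t+1},y^{t+1}).$$

Thus $\mathrm{gap}_t$ is non-increasing.

**Comparison with an optimum.** Let $\Theta^*=(u^*,y^*)$ be any minimizer, which exists by compactness, and define $m^*,x^*$ as above. By (9), $y^*_\beta=y_\beta(x^*_\beta)$ whenever $m^*_\beta>0$. Put

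$$U_t=D_{KL}(u^*\|u^t),\qquad Y_t=\sum_\beta m^*_\beta D_{KL}(y^t_\beta\|y^*_\beta).$$

Evaluating $\mathcal L(u^*,y^t)$ by both (8) and (9) yields

$$N\,\mathrm{gap}_t+U_t=Y_t. \tag{10}$$

The block masses $m^*$ and $m^t$ both sum to $N$. The chain rule therefore gives

$$U_t=\sum_\beta m^*_\beta\log\frac{m^*_\beta}{m^t_\beta}+\sum_\beta m^*_\beta D_{KL}(x^*_\beta\|x^t_\beta)\ \ge\ \sum_\beta m^*_\beta D_{KL}(x^*_\beta\|x^t_\beta).$$

Apply Lemma C.1 to each block with $x=x^*_\beta$ and $x'=x^t_\beta$, which is positive for $t\ge1$. We obtain

$$Y_1\le N\delta,\qquad Y_{t+1}\le\kappa^2U_t,\qquad Y_{t+1}\le U_t+2N\omega(\Delta). \tag{11}$$

No property of $x^0$ has been used so far.

**Part (a).** By monotonicity, (10) and (11),

$$tN\,\mathrm{gap}_t\le\sum_{n=1}^t(Y_n-U_n)\le Y_1+\sum_{n=1}^{t-1}(Y_{n+1}-U_n)\le N\delta+2tN\omega(\Delta).$$

**Part (b).** If $\kappa\le1$, then $Y_{n+1}\le U_n$, and the same sum gives $\mathrm{gap}_t\le\delta/t$. By (10) we have $U_t\le Y_t$, so (11) gives $Y_t\le N\delta\kappa^{2t-2}$. This bounds both $N\,\mathrm{gap}_t$ and $U_t$.

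By Pinsker's inequality and Cauchy–Schwarz,

$$\sum_{i,j}|(\Theta_t-\Theta^*)_{ij}|\le\sum_{\beta,i}|u^t_{\beta,i}-u^*_{\beta,i}|+\sum_\beta m^*_\beta\|y^t_\beta-y^*_\beta\|_1\le\sqrt{2NU_t}+\sqrt{2NY_t}.$$

The right side is at most $N\sqrt{8\delta}\,\kappa^{t-1}$. If $\kappa<1$, the sequence $\Theta_t$ thus converges to every minimizer, so the minimizer is unique.

**Part (c).** If $(u,y)$ is constant on blocks, then each $x_\beta$ is uniform. Equations (9) and (8) give $\mathcal L(u,y)\ge\mathcal L(u,y^1)\ge\mathcal L(\Theta_1)$.

Now suppose that all groups are singletons. Then $u^f_{\beta,i}=\sum_{j\in B_\beta}\theta^f_{ij}$ is a mass assignment. Row $i$ of $\Theta^f$, conditioned on $B_\beta$, is $y_\beta(e_i)$, where $e_i$ is the point mass at $i$. By (8), the chain rule and Lemma C.1,

$$\mathcal L(\Theta_1)\le\mathcal L(u^f,y^1)=\sum_{\beta,i}u^f_{\beta,i}D_{KL}(y_\beta(x^0_\beta)\|y_\beta(e_i))\le N\delta.\qquad∎$$

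### C.3 Proposition 3.3: Separation from HSA

Let $q=(1,-1,\dots,1,-1)$. Number the leaves from left to right, and set $q_i=q$, $k_j=(-1)^jq$ and $\pi=0$. Then $s_{ij}=(-1)^j\sqrt d$. The fine layout has $\Delta=0$, so $\Theta_1=\Theta^f$ by Theorem 3.2(c).

Consider any stochastic matrix that is constant on sibling blocks. Every block with at least two keys has average score zero. Two sibling leaves send equal mass outside their pair, and hence equal mass to each other, with opposite scores. Thus $\sum_{ij}\theta_{ij}s_{ij}=0$.

Each row has entropy at most $\log(N-1)$, and $Z_i\ge(N/2-1)e^{\sqrt d}$. Since $(N-1)/(N/2-1)\le3$, we get $\mathcal L\ge N(\sqrt d-\log3)$. ∎

### C.4 Theorem 4.1: The Hardness of Going Further

We reduce from the gap version of MAX-CUT [17, 18]. There are absolute constants $0<c_1<c_2<1$ for which it is NP-hard to distinguish the following two kinds of graph with edge set $E$:

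- some cut leaves at most $c_1|E|$ edges uncut;
- every cut leaves at least $c_2|E|$ edges uncut.

We discard isolated vertices and put $\gamma=(c_2-c_1)/10$. We write $\mathrm{lc}=\log\cosh$.

#### Encoding spin systems

A *gadget* is a finite set of *types* $a$, each with a vector $g_a\in\mathbb Q^{r+1}$ whose entries sum to zero and lie in $[-\lambda,\lambda]$. Let $p_a=\mathrm{Softmax}(g_a)$.

A *state* $z=(y_a)_a$ is a family of distributions on $r+1$ points whose linear span has dimension at most $r$. The set of states is compact, and $\ell_a(z)=D_{KL}(y_a\|p_a)$ is continuous on it.

A *system* consists of $n$ spins and $m\ge2$ clauses. A clause is a type $a$ together with a set $X$ of one or two spins. When each spin $v$ is given a state $z_v$, the clause costs

$$-\log\Big(\frac1{|X|}\sum_{v\in X}e^{-\ell_a(z_v)}\Big).$$

**Lemma C.2 (The encoding).** *Fix a gadget and $\varepsilon_0\in(0,1)$. From any system one can construct, in polynomial time, an input of the form stated in Theorem 4.1 with $N=m+(r+1)n$ and $\Delta\le4\lambda+4\varepsilon_0$. Its value $\mathrm{OPT}_r$ differs from the minimum total cost by at most $2\varepsilon_0N+O(1)$.*

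*Proof.* Create one token per clause, and call this set $R$. Create a set $B_v$ of $r+1$ tokens for each spin $v$. For a hierarchy of depth two, let $R,B_1,\dots,B_n$ be the children of the root. For a binary hierarchy, let $A_0=R$, give $A_v$ the children $A_{v-1}$ and $B_v$, and use any binary trees inside $R$ and each $B_v$. In both cases, $R\times B_v$ lies in a single block $\beta_v$ with key set $B_v$.

Let $\Gamma=\lceil2\log N\rceil$, and define the scores as follows.

- If $i$ is a clause $(a,X)$ and $v\in X$, the scores of $i$ on $B_v$ are $\Gamma\mathbf 1+g_a$.
- Distinct tokens of the same $B_v$ have score $\Gamma$.
- All other pairs, called *background*, have score zero.

Every row of scores in $\beta_v$ is zero or a translate of some $g_a$, and all other blocks have constant scores. Hence $\Delta\le4\lambda$. Each flat row puts mass $\xi_i\le Ne^{-\Gamma}\le1/N$ on the background.

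*Upper bound.* Fix states for the spins. Let each token of $B_v$ attend uniformly to the rest of $B_v$. Let a clause $(a,X)$ give each $B_v$, $v\in X$, a mass proportional to $e^{-\ell_a(z_v)}$, distributed according to the component $y_a$ of $z_v$. This matrix belongs to $\mathcal H_r$. The divergence of row $i$ is its clause cost, or zero for a spin token, plus $-\log(1-\xi_i)$. The extra terms sum to $O(1)$.

*Lower bound.* Let $\Theta\in\mathcal H_r$. For each $v$ and $a$, let $y_a$ minimize $D_{KL}(\cdot\|p_a)$ among the distributions in the row space of $\Theta$ on $\beta_v$. If that block is zero, take every $y_a$ uniform. This defines a state $z_v$.

Suppose a clause row $(a,X)$ puts mass $w_v$ on $B_v$ for $v\in X$, and mass $w_0$ on the background. By the chain rule and the log-sum inequality, its divergence is at least

$$\sum_{v\in X}w_v\Big[\log\frac{w_v|X|}{1-\xi_i}+\ell_a(z_v)\Big]+w_0\log\frac{w_0}{\xi_i}\ \ge\ -\log\Big(\frac1{|X|}\sum_{v\in X}e^{-\ell_a(z_v)}+\xi_i\Big).$$

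Since $\ell_a$ is bounded, this is at least the clause cost minus $O(1/N)$. The remaining rows have non-negative divergence.

*Realization by queries and keys.* Set $s_{ii}=0$. Each row of scores has $\|s_i\|_1=O(\log N)$. Choose a power of four $p=\Theta(\log^2N)$ with $p\ge\max_i\|s_i\|_1\log_2N/\varepsilon_0$.

As in [19], give the tokens distinct polynomials of degree at most $\log_2N$ over $\mathbb F_p$. Let $\varphi_j\in\mathbb Q^{p^2}$ be the indicator of the graph of the $j$th polynomial, divided by $\sqrt p$. These are unit vectors with pairwise inner products in $[0,\log_2N/p]$. Put $d=4p^2$ and

$$k_j=\sqrt d\,(\varphi_j,0),\qquad q_i=\Big(\sum_js_{ij}\varphi_j,\ o_i\Big),$$

where $o_i\in\mathbb Q^4$ makes $\|q_i\|^2=d$. Such an $o_i$ exists by the four-square theorem. It can be found by exhaustive search, because the numerators and denominators involved are polylogarithmic in $N$.

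Map these vectors isometrically into $\mathbf 1^\perp\subset\mathbb Q^d$, using non-constant rows of the Sylvester–Hadamard matrix divided by $\sqrt d$. They now have mean zero and squared norm $d$, as LayerNorm requires. Every $q_i^Tk_j/\sqrt d$ is within $\varepsilon_0$ of $s_{ij}$. This changes $\Delta$ by at most $4\varepsilon_0$ and every $\mathcal L(\Theta)$ by at most $2\varepsilon_0N$. ∎

It now suffices to give reductions with $4\lambda<\Delta_0$ in which the minimum costs for the two kinds of graph are separated by the required multiple of $N$. We then take $\varepsilon_0$ small enough. In each reduction the separating threshold is $|E|$ times a constant independent of the graph, and a rational approximation of that constant can be fixed in advance.

#### Rank one

Use the types $\sigma=\pm1$ with $g_\sigma=(\sigma\lambda,-\sigma\lambda)$. A state is a single distribution $(\frac{1+z}2,\frac{1-z}2)$ with $z\in[-1,1]$. Its divergence from the uniform distribution is

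$$I(z)=\sum_{n\ge1}\frac{z^{2n}}{2n(2n-1)}\in[0,\log2],$$

and $\ell_\sigma(z)=I(z)-\sigma\lambda z+\mathrm{lc}(\lambda)$.

A *link* between two spins consists of one clause of each type on that pair. It costs $2\,\mathrm{lc}(\lambda)-2P(z,z')$, where

$$P(z,z')=\frac12\sum_{\sigma=\pm1}\log\frac{e^{\sigma\lambda z-I(z)}+e^{\sigma\lambda z'-I(z')}}2.$$

**Large $\lambda$.** Use one spin per vertex and one link per edge, so that $N\le6|E|$. We have

$$0\le\lambda|z-z'|/2-P(z,z')\le2\log2.$$

By convexity, the maximum of $\sum_{uv\in E}|z_u-z_v|/2$ is the size of the maximum cut. The two kinds of graph are therefore separated by at least $2(10\gamma\lambda-2\log2)|E|$. This is $\Omega(\lambda N)$ once $\lambda$ is at least an absolute constant $\lambda_1$.

**Near the threshold.** Let $\lambda^2=1+\eta$ with $0<\eta\le\eta_0$, where $\eta_0$ is a sufficiently small absolute constant. Define

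$$f(z)=\mathrm{lc}(\lambda z)-I(z),\qquad f^*=\max f=f(z^*),\qquad \Phi=f^*-P.$$

A link costs a constant plus $2\Phi$. Direct substitution gives $P(z,-z)=f(z)$ and $P(z,z)=-I(z)$. Jensen's inequality over $\sigma$ gives $P(z,z')\le\log\frac12(e^{f(z)}+e^{f(z')})$. Hence

$$\Phi(z,z')\ge-\log\frac{1+e^{f(z)-f^*}}2\ge\frac14\min\{f^*-f(z),1\}\ge0. \tag{12}$$

Since $\mathrm{lc}(a)\le a^2/2$, we have $f(z)\le\eta z^2/2-z^4/12$, which is negative for $z^2>6\eta$. Put $\zeta=\sqrt{3\eta/2}$. For $z^2\le6\eta$, Taylor expansion gives, uniformly,

$$f(z)=\frac{\eta z^2}2-\frac{z^4}6+O(\eta^3)=\frac{3\eta^2}8-\frac{(z^2-\zeta^2)^2}6+O(\eta^3).$$

In particular $f^*=3\eta^2/8+O(\eta^3)$.

Call $z$ *good* if $|z^2-\zeta^2|\le\gamma\zeta^2$. For small $\eta_0$, every other $z$ has $f^*-f(z)\ge\gamma^2\eta^2/3$. Thus $z^*$ is good, and (12) gives

$$\Phi(z,z')\ge\gamma^2\eta^2/12\quad\text{if }z\text{ is not good.} \tag{13}$$

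Suppose next that $z,z'$ are good and have the same sign. Then $|z-z'|\le2\gamma\zeta$. The inequality $\log\frac{e^a+e^{a'}}2\le\frac{a+a'}2+\frac{(a-a')^2}8$ yields

$$P(z,z')\le-\frac{I(z)+I(z')}2+\frac{\lambda^2(z-z')^2+(I(z)-I(z'))^2}8\le-(1-\gamma-\lambda^2\gamma^2)\frac{\zeta^2}2+O(\eta^2).$$

Since $f^*\ge0$, for small $\eta_0$ this gives

$$\Phi(z,z')\ge(1-2\gamma)\zeta^2/2. \tag{14}$$

We also have $\Phi(z^*,-z^*)=0$ and $\Phi(z^*,z^*)=f^*+I(z^*)\le(1+2\gamma)\zeta^2/2$. Both values are unchanged when the two arguments are negated.

Give each vertex $v$ two spins $v,v'$, and let $W=\lceil12/(\gamma^2\eta)\rceil$. For each edge $uv$, add one link $(u,v)$, $W$ links $(u,u')$ and $W$ links $(v,v')$. Then $N=O(|E|/\eta)$.

Given a cut, set $z_v=\pm z^*$ according to the side of $v$, and set $z_{v'}=-z_v$. Cut edges contribute zero to the total of $\Phi$, and each uncut edge contributes at most $(1+2\gamma)\zeta^2/2$.

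Conversely, given any states, cut the graph by the signs of the $z_v$, with zero counted as positive. If an edge has an endpoint that is not good, its links contribute at least $\eta\ge\zeta^2/2$ by (13). Any other uncut edge contributes at least $(1-2\gamma)\zeta^2/2$ by (14). All contributions are non-negative.

The minimum costs for the two kinds of graph are thus separated by at least

$$\zeta^2\big[(1-2\gamma)c_2-(1+2\gamma)c_1\big]|E|\ge6\gamma\zeta^2|E|=\Omega(\eta^2N).$$

**Choice of $\lambda$.** If $\Delta_0\ge8\lambda_1$, use the first reduction with a rational $\lambda\in[\Delta_0/8,\Delta_0/4)$. Otherwise put $\eta_1=\min\{\eta_0,\Delta_0^2/16-1\}$, and use the second reduction with a rational $\lambda$ for which $\eta\in[\eta_1/2,\eta_1)$. As $\Delta_0$ is bounded in this case, $\eta=\Omega(\Delta_0-4)$. In both cases $4\lambda<\Delta_0$, and the separation is $\Omega(\omega(\Delta_0)N)$ with an absolute constant.

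#### Rank at least two

The types are the ordered pairs $a=(l,l')$ of distinct indices in $[r+1]$. Put $\chi_a=e_l-e_{l'}$, $g_a=\lambda\chi_a$ and $\ell=\sum_a\ell_a$.

**Lemma C.3 (Symmetry breaking).** *Let $r\ge2$ and fix a type $a_0$. For all sufficiently small $\lambda>0$, the function $\ell_{a_0}$ is not constant on the set of minimizers of $\ell$.*

*Proof.* Permutations of $[r+1]$ preserve the set of minimizers and act transitively on the types. It therefore suffices to show that no minimizer has all $\ell_a$ equal.

Write $y_a=(\mathbf 1+\lambda w_a)/(r+1)$ with $w_a\perp\mathbf 1$. The condition on the span says exactly that the $w_a$ lie in an affine hyperplane of $\mathbf 1^\perp$. We have $p_a=(\mathbf 1+\lambda\chi_a)/(r+1)+O(\lambda^2)$. For bounded $w_a$ and small $\lambda$, the vector $y_a$ is a distribution and, uniformly,

$$\ell_a=\frac{\lambda^2}{2(r+1)}\big(\|w_a-\chi_a\|^2+O(\lambda)\big). \tag{15}$$

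The choice $w=0$ gives $\ell=O(\lambda^2)$. By Pinsker's inequality, the $w_a$ of minimizers therefore stay bounded as $\lambda\to0$.

Suppose that minimizers with all $\ell_a$ equal exist along a sequence $\lambda\to0$, and pass to a convergent subsequence. The limit $(w_a)$ lies in a hyperplane $\{w\in\mathbf 1^\perp:\nu^Tw=c'\}$, where $\nu\perp\mathbf 1$ is a unit vector. By (15), it minimizes $\sum_a\|w_a-\chi_a\|^2$ among all configurations contained in a hyperplane, and all terms of this sum are equal.

Optimality forces each $w_a$ to be the projection of $\chi_a$ onto the hyperplane. Since $\sum_a\chi_a=0$, it also forces $c'=0$. Hence $|\nu_l-\nu_{l'}|$ is the same for all $l\ne l'$. Three or more pairwise equidistant real numbers must coincide. So $\nu$ is constant, which is impossible for a unit vector orthogonal to $\mathbf 1$. ∎

Fix such a rational $\lambda<\Delta_0/4$. Let $\ell^*=\min\ell$, and let $t_-<t_+$ be the extreme values of $t(z)=\ell_{a_0}(z)$ on the minimizers. Put $J=2\,\mathrm{lc}((t_+-t_-)/2)>0$, and let $\hat t(z)$ be $t(z)$ clipped to $[t_-,t_+]$.

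The set where $|t-\hat t|\ge\gamma J$ is compact and contains no minimizer. Hence there is an integer $W\ge1$ such that

$$W(\ell(z)-\ell^*)\ge|t(z)-\hat t(z)|-\gamma J\quad\text{for all states }z. \tag{16}$$

Use one spin per vertex. For each edge $uv$, add two clauses $(a_0,\{u,v\})$. At each endpoint of the edge, add $W-1$ single-spin clauses of type $a_0$ and $W$ of every other type. Then $N=O(|E|)$, and the clauses of the edge cost exactly

$$W\ell(z_u)+W\ell(z_v)-2\,\mathrm{lc}\Big(\frac{t(z_u)-t(z_v)}2\Big).$$

The map $a\mapsto2\,\mathrm{lc}(a/2)$ is convex and $1$-Lipschitz. By (16), this cost is at least

$$2W\ell^*-2\gamma J-2\,\mathrm{lc}\Big(\frac{\hat t(z_u)-\hat t(z_v)}2\Big).$$

By convexity, the sum of the subtracted $\mathrm{lc}$ terms over all edges is largest when every $\hat t(z_v)$ is $t_-$ or $t_+$. It is therefore at most $J\cdot\mathrm{maxcut}$. Conversely, we may assign minimizers with $t=t_\pm$ to the two sides of a maximum cut. Together these give

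$$2W\ell^*|E|-J\cdot\mathrm{maxcut}-2\gamma J|E|\ \le\ \text{minimum cost}\ \le\ 2W\ell^*|E|-J\cdot\mathrm{maxcut}.$$

The two kinds of graph are separated by at least $8\gamma J|E|=\Omega(N)$. This completes the proof of Theorem 4.1. ∎

## Appendix D: Limitations

The results are theoretical, and we have not measured $\Delta$ or $\kappa$ in trained models. As in [2], the hierarchy is given and the divergence is $D_{KL}(\theta\|\theta^f)$. A round in the fine layout can cost more than HSA by a factor of the depth.

The hard instances use either a large branching factor or a large depth. Theorem 4.1 therefore does not exclude better guarantees on balanced trees of bounded degree. For $r\ge2$, the constant $\varepsilon$ comes from a compactness argument, and we do not determine its dependence on $r$ and $\Delta_0$.
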